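# Minimax Rates for Regression Adjustment with Recursive Covariates under Network Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression adjustment estimates the Global Average Treatment Effect (GATE) by fitting outcomes to network features of one assignment, and then extrapolating to global treatment and global control. We determine the cost of this extrapolation when the features are generated recursively, to unlimited depth, and only geometric decay of their coefficients is assumed. The cost is set by one number $\omega\in(0,1)$, the harmonic measure of the network's spectrum seen from the eigenvalue 1. On a random regular graph, the minimax mean squared error over all designs and estimators is $n^{-\omega}$ up to logarithms. The exponent is the same for linear features and for nonlinear features of any fixed order, and ridge regression on a Bernoulli experiment attains it. For linear features we obtain rates up to constants on a class that includes small-world networks of polynomially large degree. These networks have no good clustering, and the Bernoulli design can fail on them while a simple correlated design estimates the GATE at a polynomial rate. We also determine the order of the length of honest confidence intervals.

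## 1 Introduction

When experimental units interact, a comparison of treated and control units does not measure the effect of treating everyone. One remedy is to randomize clusters of the network (Ugander et al., 2013), which requires clusters with few edges between them. Another is to keep the Bernoulli design and adjust for features such as the fraction of treated neighbors (Chin, 2019), which requires knowing the right features.

Han and Ugander (2023) propose to generate the features automatically. Following the ReFeX algorithm of Henderson et al. (2011), they aggregate existing features over neighbors again and again, and then select among the results. Their consistency theorem assumes that finitely many generated features describe the response exactly. It also assumes a restricted eigenvalue condition, which they check for two features on disjoint cliques. Their motivating example, however, has infinite depth. Ma and Leng (2026) treat infinite-depth linear propagation of covariates, assuming that the Gram matrix stays well conditioned as the depth grows. On an expander, repeated averaging makes a feature nearly constant at a geometric rate, so such conditions fail.

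In this article we ask how well the GATE can be learned from recursive features when no such condition is available. A deep feature is almost constant within the experiment, yet it moves fully when everyone is treated. We show that recovering its contribution is a problem of analytic continuation. Theorem 4.3 gives the sharp exponent for nonlinear features on sparse random networks, and shows that no design improves on the Bernoulli exponent there. Theorem 4.5 allows large degrees and shows exactly how much a better design gains.

Existing optimality theory for the GATE concerns other models. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) study minimax risk under neighborhood exposure models. Cortez-Rodriguez, Eichhorn and Yu (2023) use low-order interactions within a neighborhood. Leung (2022) and Faridani and Niehaus (2022) let interference decay with spatial distance. Hayes and Levin (2024) show that collinearity can make linear-in-means parameters inestimable. Borusyak, Hull and Munro (2026) and Thiyageswaran et al. (2026) optimize correlated designs against worst-case outcomes. To our knowledge, no minimax rate was known for recursive features of unlimited depth on a network with a spectral gap.

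Several of our tools are borrowed. The minimax property of ridge regression is classical (Li, 1982; Donoho, 1994), as is the two-point argument for confidence intervals (Low, 1997). Fractional exponents in analytic continuation are discussed by Demanet and Townsend (2019) and Trefethen (2020), and Polyanskiy, Suresh and Wu (2017) use complex analysis to find minimax exponents. Grouping interactions by the size of a connecting subgraph is an idea from cluster expansions (see Patel and Regts, 2017). Our design uses the Gaussian rounding of Goemans and Williamson (1995).

We first give the setup and define the covariates. We then state the results on estimation and inference, apply them to two families of networks, and close with a discussion. All proofs are in Appendix A.

## 2 Setup

There are $n$ units, joined by a known simple $d$-regular graph $G$ with adjacency matrix $A$. The matrix $P=A/d$ averages over neighbors and has eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n$. Let $\Pi=\mathrm{Id}-\mathbf 1\mathbf 1^T/n$ be the centering matrix. We code an assignment $w\in\{0,1\}^n$ as $s=2w-\mathbf 1$. The potential outcomes and the GATE are

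$$
Y(w)=\alpha\mathbf 1+f(s)+\epsilon,\qquad \tau=\frac1n\sum_{i=1}^n\{f_i(\mathbf 1)-f_i(-\mathbf 1)\},\tag{1}
$$

where $\alpha\in\mathbb R$ is unknown.

A design is any way of drawing $w$. It may use auxiliary random variables, which the estimator may also use. The errors $\epsilon$ are independent of all this randomization. The Bernoulli design uses independent fair coins.

**Definition 2.1 (Errors).** The errors are *weakly dependent* if $\mathbb E\epsilon=0$ and $\mathrm{Cov}(\epsilon)\preceq\mathrm{Id}$. They are *arbitrary* if we assume only that $\mathbb E\epsilon_i^2\le1$ for each $i$.

The second class contains the first. It also allows fixed unit-specific baselines and any pattern of homophily.

**Example 1 (Linear-in-means model).** Suppose $y=a_0\mathbf 1+a_1Py+a_2w+a_3Pw+e$ with $|a_1|<1$ and white noise $e$ (Bramoullé et al., 2009). Then (1) holds with

$$
f(s)=\theta(P)s,\qquad \theta(x)=\frac{a_2+a_3x}{2(1-a_1x)}.
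$$

The errors $(\mathrm{Id}-a_1P)^{-1}e$ are weakly dependent after rescaling. The GATE is $2\theta(1)$. The eigenvector for $\lambda_1=1$ is confounded with the intercept, so the experiment is informative about $\theta$ only at $\lambda_2,\dots,\lambda_n$.

An analyst who does not know the form of $\theta$ must extrapolate from these eigenvalues to 1. We next define a model that leaves this form open and also allows nonlinearity.

## 3 Model-free covariates

**Definition 3.1 (Recursive features).** A feature is a formal expression $u$, with an *order* and a *size* $|u|$, built by the following rules.

1. The assignment $s$ is a feature of order 1 and size 0.
2. If $u$ is a feature, then $Pu$ is a feature of the same order and of size $|u|+1$.
3. If $u$ and $u'$ are features, so is their entrywise product. Orders add and sizes add.

Let $\mathcal U_q$ be the infinite set of features of order at most $q$. Distinct expressions may define the same function.

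**Definition 3.2 (Recursive interference).** Fix $\beta\in(0,1)$. The model of order $q$ consists of the responses

$$
f_\theta=\sum_{u\in\mathcal U_q}\theta_u\,u\qquad\text{with}\qquad\|\theta\|^2:=\sum_u\beta^{-2|u|}\theta_u^2\le1.
$$

Thus each aggregation attenuates a signal by $\beta$. We assume neither sparsity nor a finite range of interference. The GATE is $\tau(\theta)=2\sum_{u\text{ of odd order}}\theta_u$. Replacing the bound 1 by another constant, here or in Definition 2.1, changes only the constants in our rates.

For $q=1$ the features are $P^ks$, and we identify $\theta$ with the series $\theta(x)=\sum_k\theta_kx^k$. Up to scale, this covers Example 1 whenever $|a_1|<\beta$.

**Example 2 (Other aggregation functions).** Sum aggregation is $dPu$, and variance aggregation is $P(u^2)-(Pu)^2$. Separate coefficients in the two treatment arms correspond to products with $s$.

More generally, fix $d$. Consider a covariate obtained from $w$ by a fixed number of entrywise maps and symmetric aggregations, such as minima or medians. Every intermediate quantity $x$ takes values in a fixed finite set, on which any function is a polynomial. A symmetric function of the neighbors' values is a function of the fractions $P\mathbb I\{x=a\}$. By induction, the covariate is a fixed linear combination of $\mathbf 1$ and finitely many recursive features.

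For a given graph, order and error class, let $\mathcal R_*$ be the infimum over all designs and estimators of $\sup\mathbb E(\hat\tau-\tau)^2$. The supremum is over $\alpha$, $\theta$ and the law of the errors. Let $\mathcal R_{\rm B}$ be the same quantity for the Bernoulli design.

## 4 Inference with model-free covariates

### 4.1 Estimation

Our estimator keeps all the features and shrinks each according to its size.

> **Algorithm 1 (ReFeX-ridge).**
> *Input:* $G$, $s$, $Y$, $\beta$, $q$.
> 1. Generate the features $u(s)$ for $u\in\mathcal U_q$.
> 2. Find $(\hat\alpha,\hat\theta)$ minimizing $\|Y-\alpha\mathbf 1-f_\theta(s)\|_2^2+\|\theta\|^2$.
> 3. Return $\hat\tau=\tau(\hat\theta)$.

**Lemma 4.1.** *With weakly dependent errors, Algorithm 1 satisfies*

$$
\mathbb E\{(\hat\tau-\tau)^2\mid s\}\le\Lambda(s):=\sup_{\theta\ne0}\frac{\tau(\theta)^2}{\|\theta\|^2+\|\Pi f_\theta(s)\|_2^2}.
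$$

This lemma is standard, and our work lies in bounding $\Lambda$. For computation one can drop the features of size above $C\log n$. This changes each outcome by at most $1/n$ and does not affect the rates below.

### 4.2 The exponent

**Definition 4.2.** Let $I=[x_-,x_+]\subset[-1,1)$ with $x_-<x_+$. Put

$$
\Delta(t)=(t-x_-)(t-x_+)(1-\beta^2x_-t)(1-\beta^2x_+t),
$$

$$
\omega=\omega(I,\beta)=\int_1^{1/\beta}\frac{dt}{\sqrt{\Delta(t)}}\Bigg/\int_{x_+}^{1/\beta}\frac{dt}{\sqrt{\Delta(t)}}.\tag{2}
$$

We show in the appendix that $\omega$ is a harmonic measure. It is the probability that planar Brownian motion started at 1 hits $I$ before leaving the disc of radius $1/\beta$ about 0.

### 4.3 Minimax rate on sparse networks

**Theorem 4.3.** *Fix $d\ge3$ and $\beta\in(0,1)$, and let $1\le q\le\log n$. Put $\rho=2\sqrt{d-1}/d$ and $\omega=\omega([-\rho,\rho],\beta)$. There are constants $c,C>0$, depending only on $d$ and $\beta$, such that a uniformly random $d$-regular graph has the following properties with probability tending to one.*

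*(a) With probability at least $1-1/n$ over a Bernoulli assignment, all $\theta$ with $\|\theta\|\le1$ satisfy*

$$
\tau(\theta)^2\le(\log n)^{Cq}\left(\frac{\|\Pi f_\theta(s)\|_2^2+1}{n}\right)^{\omega}.\tag{3}
$$

*(b) With weakly dependent errors,*

$$
c\,n^{-\omega}\le\mathcal R_*\le\mathcal R_{\rm B}\le(\log n)^{Cq}\,n^{-\omega}.
$$

*Algorithm 1 attains the upper bound. The lower bound already holds for $q=1$ with independent standard normal errors.*

Part (a), applied to the difference of two responses, converts in-sample fit into accuracy for the GATE. It replaces the restricted eigenvalue condition.

Part (b) shows that the minimax risk is $n^{-\omega+o(1)}$ whenever $q=o(\log n/\log\log n)$. Unknown depth therefore has a polynomial cost. Nonlinearity adds no further polynomial cost, and no design recovers any part of the exponent.

### 4.4 Large degrees and other designs

For linear features, only the eigenvalues need to be controlled. Since $\operatorname{tr}P^2=n/d$, the measure

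$$
\mu_G=\frac dn\sum_{j}\lambda_j^2\,\delta_{\lambda_j}
$$

is a probability measure.

**Assumption 4.4 (Interval spectrum).** The degree satisfies $d\le n^{1-\kappa}$ for a fixed $\kappa>0$. There are a fixed interval $I$ as in Definition 4.2 and a fixed polynomial $v$, nonnegative on $I$ and with $v(1)\ne0$, such that:

(i) $\lambda_2,\dots,\lambda_n$ lie within $(\log n)^{-2}$ of $I$;

(ii) $\mu_G(J)\ge\int_Jv$ for every interval $J\subset I$ of length at least $(\log n)^{-5}$.

The following design uses no clustering and no knowledge of $\beta$ or $I$.

> **Algorithm 2 (Neighborhood-sum design).**
> 1. Draw independent standard normal variables $Z_i,Z_i'$ for all units.
> 2. Treat unit $i$ if $d^{-1/2}\sum_{j\sim i}Z_j+Z_i'>0$.

**Theorem 4.5.** *Let $q=1$ and let Assumption 4.4 hold. Put $\omega=\omega(I,\beta)$. For large $n$, the minimax risks are as follows, up to constant factors that depend only on $\beta,I,v,\kappa$.*

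| | Weakly dependent errors | Arbitrary errors |
|---|---|---|
| $\mathcal R_{\rm B}$ | $(d/n)^\omega$ | $\min\{1,(d^2/n)^\omega\}$ |
| $\mathcal R_*$ | $n^{-\omega}$ | $(d/n)^\omega$ |

*The column for arbitrary errors also holds for $q=2$.*

With weakly dependent errors, Algorithm 1 attains both rates. For $\mathcal R_*$ we run Algorithm 2 $\lceil\log n\rceil$ times and keep the assignment with the smallest $\Lambda$, which requires no outcomes. With arbitrary errors we use the Bernoulli design or a single run of Algorithm 2, with the linear estimators (10) in the appendix.

### 4.5 Confidence intervals

**Corollary 4.6.** *Suppose the errors are weakly dependent, and let $0<\gamma<1/4$.*

*(a) For every design and order, the interval $\hat\tau\pm\sqrt{\Lambda(s)/\gamma}$ has coverage at least $1-\gamma$.*

*(b) Under Assumption 4.4, take any design and any interval with coverage at least $1-\gamma$ throughout the model. Suppose that in truth $f=0$ and the errors are independent standard normal. Then, for some intercept, the interval has length at least $cn^{-\omega/2}$ with probability at least $1/2-2\gamma$. For the Bernoulli design, the bound on the length improves to $c(d/n)^{\omega/2}$.*

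With the designs above, the interval in (a) matches these lengths: up to constants for $q=1$, and up to logarithms for fixed $q$ in Theorem 4.3. By (b), an interval that shrinks at the rate $n^{-1/2}$ in the absence of interference cannot be uniformly valid. This applies in particular to bootstrap intervals computed after feature selection.

## 5 Network examples

**Proposition 5.1.** *For fixed $d\ge3$, a random $d$-regular graph satisfies Assumption 4.4 with $I=[-\rho,\rho]$, with probability tending to one.*

For $d=10$ and $\beta=1/2$, formula (2) gives $\omega\approx0.42$.

Our second example is a regular version of the small-world network of Watts and Strogatz (1998). Place the units on a ring and join each to its $k$ nearest units on either side. Add an edge-disjoint regular graph of *long ties*, whose normalized nontrivial eigenvalues are at most $n^{-c_0}$ in absolute value for a fixed $c_0>0$. Assume that the total degree satisfies $n^\kappa\le d\le n^{1-\kappa}$, and that the share of local ties $a=2k/d\in(0,1)$ is fixed.

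**Proposition 5.2.** *These networks satisfy Assumption 4.4 with $I=[-a\xi_0,a]$, where $\xi_0=-\min_t(\sin t)/t\approx0.217$. On the graph of long ties alone, $\mathcal R_*$ is bounded away from zero, even for $q=1$ and independent errors.*

The exponent here does not depend on the degree. For $a=\beta=1/2$ it is about $0.35$.

These networks have bounded diameter, so a fixed number of hops reaches everyone. By the spectral gap, any partition into clusters of size at most $n/2$ cuts at least a fraction $(1-a-o(1))/2$ of the edges. Even so, the local ties make the GATE estimable at a polynomial rate. With arbitrary errors and $d\ge\sqrt n$, no estimator is uniformly consistent under the Bernoulli design, while Algorithm 2 attains $(d/n)^\omega$.

## 6 Discussion

Recursive covariates can recover the GATE without a known exposure mapping, a finite range of interference, or a well-conditioned design matrix. The attainable exponent is determined by the position of the spectrum relative to the eigenvalue 1.

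Several questions remain. Our graphs are regular, and our estimators take $\beta$ and $q$ as given. We have not determined the logarithmic factor in Theorem 4.3 for nonlinear features. At large degree we have not treated features of order three or more. Finally, our lower bounds apply to the ReFeX-LASSO procedure of Han and Ugander (2023), but we do not know whether that procedure attains them.

## A Proofs

Throughout, $R=1/\beta$ and $n$ is large. The constants $c,C$ may change from line to line.

### A.1 Preliminaries

For a function $F$ on $\{\pm1\}^n$, let $\partial_jF$ be half the difference between its values at $s_j=1$ and $s_j=-1$. Then

$$
\partial_j(FH)=(\partial_jF)H+F\,\partial_jH-2s_j\,\partial_jF\,\partial_jH.\tag{4}
$$

We use three standard inequalities.

* Efron–Stein: $\mathrm{Var}F\le\sum_j\mathbb E(\partial_jF)^2$ under any product law.
* Gaussian Poincaré: $\mathrm{Var}F(Z)\le\mathbb E\|\nabla F(Z)\|_2^2$ for standard normal $Z$.
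* Hypercontractivity (O'Donnell, 2014, Theorem 9.23): if $s$ is uniform and $F$ has degree at most $2q$, then $\mathbb P\{|F|>t(\mathbb EF^2)^{1/2}\}\le\exp(-qt^{1/q}/e)$ for $t\ge(2e)^q$.

A feature $u$ of order $o$ corresponds to an ordered binary tree with a stem, which we call its *diagram*. The diagram has $2o$ nodes, $o$ leaves and $2o-1$ edges. Each edge $e$ carries a number $k_e\ge0$ of aggregations, and $\sum_ek_e=|u|$.

Place the root at $i$ and run an independent simple random walk of $k_e$ steps along each edge. Let $S_u$ be the set of vertices occupied by an odd number of leaves. Induction on $u$ gives

$$
u_i(s)=\mathbb E_i\prod_{j\in S_u}s_j.\tag{5}
$$

The cardinality of $S_u$ is at most $o$ and has the same parity as $o$.

Counting diagrams gives $\sum_{u\in\mathcal U_q}t^{|u|}\le4^q(1-t)^{-2q}$ for $0<t<1$. By Cauchy–Schwarz,

$$
\sum_u|\theta_u|\le C^q\|\theta\|,\qquad\sum_{|u|>K}|\theta_u|\le C^q\beta^{K/2}\|\theta\|.\tag{6}
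$$

In particular $\Lambda(s)\le C^q$ for every $s$.

By (5), $|\partial_ju_i|$ is at most the expected number of leaves at $j$. The matrix of these expectations is a sum of at most $q$ powers of $P$. Writing $\nabla f=(\partial_jf_i)_{ij}$, we obtain

$$
\|f_\theta(s)\|_\infty+\|\nabla f_\theta(s)\|_{\rm op}\le C^q\|\theta\|.\tag{7}
$$

*Proof of Lemma 4.1.* Work in the Hilbert space with norm $\|\theta\|$. Write $X\theta=\Pi f_\theta(s)$ and $\tau(\theta)=\langle k,\theta\rangle$, and put $h=(\mathrm{Id}+X^*X)^{-1}k$. Then $\hat\tau=(Xh)^TY$, so $\hat\tau-\tau=-\langle h,\theta\rangle+(Xh)^T\epsilon$. The mean square is at most $\|h\|^2+\|Xh\|_2^2=\langle k,h\rangle=\Lambda(s)$. ∎

### A.2 Two extrapolation lemmas

Let $\Omega=\{|z|<R\}\setminus I$. For a power series $F$, the quantity $\|F\|^2$ is the mean of $|F|^2$ on the circle $|z|=R$. For the basic properties of harmonic measure, see Ransford (1995, Section 4.3).

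**Lemma A.1.**

*(a) If $F$ is bounded and holomorphic on $\Omega$, with boundary modulus at most $m$ on $I$ and at most $M$ on the circle, then $|F(1)|\le m^\omega M^{1-\omega}$.*

*(b) Every polynomial $F$ satisfies $|F(1)|\le C(\int_I|F|)^\omega\|F\|^{1-\omega}$.*

*(c) For each $\eta\in[1/n,1]$ there is a real power series $\vartheta$ with $|\vartheta|\le1$ on the disc, $\vartheta(1)\ge c\eta^\omega$, and $|\vartheta|\le C\eta$ at all real points within $(\log n)^{-2}$ of $I$.*

*Proof.* Take the branch of $\sqrt\Delta$ on $\Omega$ that is positive on $(x_+,R)$, and set $V(z)=\int_{x_+}^z\Delta(t)^{-1/2}dt$. On $I$ we have $\Delta\le0$. Hence $V$ takes opposite, purely imaginary values on the two sides of $I$. Its period around $I$ is $\pm2\pi i/t_0$, where $t_0=\pi/\int_I|\Delta|^{-1/2}$. So $\operatorname{Re}V$ is single valued and harmonic, and it vanishes on $I$.

On $|t|=R$ we have $\beta^2t=1/\bar t$, so $\Delta(t)=|t-x_-|^2|t-x_+|^2/\bar t^{\,2}$. Thus $dV$ is purely imaginary along the circle, and $\operatorname{Re}V=V(R)$ there. It follows that $1-\operatorname{Re}V/V(R)$ is the harmonic measure of $I$. Its value at 1 is (2). Part (a) is now the two-constants theorem.

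For (b), let $\nu$ be harmonic measure on $\partial\Omega$ from 1, so that $\log|F(1)|\le\int\log|F|\,d\nu$. Comparison with the full disc shows that $\nu$ has bounded density on the circle. Comparison with the complement of $I$ shows that its density $p$ on $I$ is at most $C\{(x-x_-)(x_+-x)\}^{-1/2}$. By Hölder's inequality,

$$
\int_I|F|^{1/3}p\le\Big(\int_I|F|\Big)^{1/3}\Big(\int_Ip^{3/2}\Big)^{2/3}\le C\Big(\int_I|F|\Big)^{1/3}.
$$

Apply Jensen's inequality to $|F|^{1/3}$ on $I$, which has mass $\omega$, and to $|F|^2$ on the circle, which has mass $1-\omega$. This gives (b).

For (c), let $t$ be the least nonnegative integer multiple of $t_0$ with $e^{-tV(R)}\le\eta$. Put $\vartheta=e^{-tV(R)}\cosh(tV)$. This function is single valued on $\Omega$ and continuous across $I$, so it is holomorphic on the disc. It is real on $(x_+,R)$, and it is bounded by 1 because $0\le\operatorname{Re}V\le V(R)$. Moreover $\vartheta(1)\ge\frac12e^{-t\omega V(R)}\ge c\eta^\omega$. At real points within $(\log n)^{-2}$ of $I$ we have $\operatorname{Re}V\le C/\log n$. Since $t\le C\log n$, we get $|\vartheta|\le C\eta$ there. ∎

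Partition $I$ into intervals of equal length $h$, with $1\le h(\log n)^5\le2$. Call them *cells*. Norms on polynomials of a fixed degree are equivalent, so every cell $J$ satisfies $h\sup_Jv\le C\int_Jv$ and $\int_Jv\ge(\log n)^{-C}$.

**Lemma A.2.** *Let $\mu$ be a finite measure with $\mu(J)\ge\frac14\int_Jv$ for every cell, and let $\eta\in[1/n,1]$. Every real power series $\theta$ satisfies*

$$
|\theta(1)|\le C\eta^\omega\Big(\|\theta\|+\eta^{-1}\int_I|\theta|\,d\mu\Big).\tag{8}
$$

*Consequently, there is a function $\varphi$ vanishing off $I$ such that $|\varphi|\le C\eta^{\omega-1}$ and $|\int\varphi\theta\,d\mu-\theta(1)|\le C\eta^\omega\|\theta\|$ for all $\theta$.*

*Proof.* Let $\theta_K$ be the Taylor polynomial of degree $K=\lceil C\log n\rceil$, chosen so that $|\theta-\theta_K|\le\|\theta\|/n$ on $[-1,1]$. Put $F=v\theta_K$. Let $x_J$ minimize $|\theta|$ on the closure of the cell $J$. Then

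$$
\sum_Jh|F(x_J)|\le C\int_I|\theta|\,d\mu+C\|\theta\|/n.
$$

Markov's polynomial inequality gives $\sup_I|F'|\le CK^2\sup_I|F|$. This in turn implies $\sup_I|F|\le CK^2\int_I|F|$. Therefore

$$
\int_I|F|\le\sum_Jh|F(x_J)|+ChK^4\int_I|F|.
$$

Since $hK^4\to0$, the last term can be absorbed into the left side. Now use Lemma A.1(b), together with $\|F\|\le C\|\theta\|$, $v(1)\ne0$ and $m^\omega M^{1-\omega}\le\eta^\omega(M+m/\eta)$. This proves (8).

For the last claim, apply the Hahn–Banach theorem to $\theta\mapsto\theta(1)$ on the diagonal of the direct sum of the space of series and $L^1(I,\mu)$. ∎

### A.3 Lower bounds and confidence intervals

We prove the four lower bounds of Theorem 4.5 together. Define $\eta$ so that the relevant table entry is $\eta^{2\omega}$. Take $\vartheta$ from Lemma A.1(c), and set $\theta^*(x)=c_1x^2\vartheta(x)$ for a small constant $c_1$. Then $\|\theta^*\|\le1$ and $\tau(\theta^*)\ge c\eta^\omega$. Writing $\bar s$ for the mean of $s$, Assumption 4.4(i) gives

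$$
\theta^*(P)s=\theta^*(1)\,\bar s\,\mathbf 1+PTPs,\qquad T=c_1\Pi\vartheta(P),\qquad\|T\|_{\rm op}\le Cc_1\eta.
$$

Draw $\alpha\sim N(0,1)$ and $\xi\sim N(0,\mathrm{Id})$ independently.

* For weakly dependent errors, take $\epsilon=\xi$ and $m(s)=PTPs$.
* For arbitrary errors, take $\epsilon=\sqrt d\,P\xi$ and $m(s)=TPs/\sqrt d$. Each $\epsilon_i$ has variance 1.

Condition on the randomization. Changing $\theta$ from 0 to $\theta^*$ has the same effect on $Y$ as shifting $(\alpha,\xi)$ by $(\theta^*(1)\bar s,m(s))$. The Kullback–Leibler divergence between the two laws of the data is therefore at most

$$
\tfrac12\{c_1^2+\mathbb E\|m(s)\|_2^2\}.
$$

We have $\|Ps\|_2^2\le n$ under every design, and $\mathbb E\|Ps\|_2^2=n/d$ under the Bernoulli design. In each of the four cases this gives $\mathbb E\|m(s)\|_2^2\le Cc_1^2$.

For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/2$. Le Cam's two-point inequality then gives a risk of at least $\tau(\theta^*)^2/8\ge c\eta^{2\omega}$. Every model contains the model with $q=1$, so these bounds hold for all orders. Proposition 5.1 now yields the lower bound in Theorem 4.3.

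*Proof of Corollary 4.6.* Part (a) follows from Lemma 4.1 and Markov's inequality. For (b), use the two laws above. Under the law with $\theta=0$, the interval contains 0 with probability at least $1-\gamma$. It contains $\tau(\theta^*)$ with probability at least $1/2-\gamma$. So it contains both with probability at least $1/2-2\gamma$. This holds on average over $\alpha$, and hence for some $\alpha$. ∎

### A.4 Upper bounds in Theorem 4.3

In this section $b=d-1$, and $\lesssim$ hides a factor $(\log n)^{Cq}$. By (6), we can choose $K=\lceil C\log n\rceil$ so that $\sum_{|u|>K}|\theta_u|\le1/n$ whenever $\|\theta\|\le1$. Deleting these terms changes $\tau$ by at most $2/n$ and $\|\Pi f_\theta\|_2$ by at most 1. So it suffices to prove (3) for $\theta$ supported on $|u|\le K$. The number $D$ of such features satisfies $D\le4^q(K+1)^{2q}\lesssim1$.

Run the branching walk of (5) on the infinite $d$-regular tree. Let $\sigma_u$ be the number of edges in the smallest subtree containing $S_u$ and the starting point. Define the polynomial

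$$
g(\zeta)=\sum_{u\text{ of odd order}}\theta_u\,\mathbb E\zeta^{\sigma_u}=\sum_{\ell\ge0}g_\ell\zeta^\ell.
$$

Then $\tau(\theta)=2g(1)$. We will show that $g$ is bounded on a large contour, and that the variation of $f_\theta$ across units controls $g$ on the circle $|\zeta|=b^{-1/2}$.

For $x\notin I=[-\rho,\rho]$, let $\zeta(x)$ be the solution of $dx=b\zeta+1/\zeta$ with $|\zeta|>b^{-1/2}$. This function is holomorphic, $\zeta(1)=1$, and $|\zeta(x)|\to b^{-1/2}$ as $x$ approaches $I$.

Since $bt+1/t\le d$ for $t\in[b^{-1/2},1]$, we have $|\zeta(x)|>1$ when $|x|>1$. The defining equation then gives

$$
|x|\le|\zeta(x)|\le2|x|,\qquad|\zeta(x)-\zeta(x')|\ge|x-x'|,\tag{9}
$$

whenever each of $x,x'$ has modulus greater than 1 or equals 1. The second inequality uses $d(x-x')=(\zeta-\zeta')\{b-1/(\zeta\zeta')\}$.

**Step 1: $|g(\zeta(y))|\lesssim1$ for $|y|=R$.**

Let $p_k(r)$ be the $k$-step transition probability between two given vertices of the tree at distance $r$. The corresponding entry of the resolvent $(x-P)^{-1}$ is $\Gamma(x)(b\zeta(x))^{-r}$, where $\Gamma(x)=\{x-1/(b\zeta(x))\}^{-1}$. One checks this by applying $x-P$. Hence

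$$
p_k(r)=\frac1{2\pi i}\oint x^k\,\Gamma(x)\,(b\zeta(x))^{-r}dx
$$

over any centered circle of radius greater than 1. On such a circle $|\Gamma|\le2$.

Fix $u$, and consider a placement of the nodes of its diagram in the tree, with the root at the starting point. Take the smallest subtree containing all the placed nodes. Label its vertices by the nodes placed on them, and suppress unlabeled vertices of degree two. We call the resulting labeled tree the *shape*, and its edges *segments*. A shape has at most $4q$ vertices, so there are at most $(4q)^{6q}\lesssim1$ shapes.

The number of placements with shape $\mathfrak s$ and segment lengths $\ell_a\ge1$ is $c_{\mathfrak s}\prod_ab^{\ell_a}$. The constant $c_{\mathfrak s}\in[0,2]$ accounts for choosing distinct directions at each vertex of the shape, and it does not depend on the lengths.

Say that an edge $e$ of the diagram *covers* the segments on the path between its two endpoints. Every segment is covered at least once, because the diagram is connected. The probability of a placement is $\prod_ep_{k_e}(r_e)$, where $r_e$ is the total length covered by $e$. Finally, $\sigma_u=\sum_a\iota_a\ell_a$, where each $\iota_a\in\{0,1\}$ is determined by the shape.

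Insert the integral for each $p_{k_e}$ and sum the geometric series in the lengths. For sufficiently large circles, this gives

$$
\mathbb E\,\zeta(y)^{\sigma_u}=\sum_{\mathfrak s}c_{\mathfrak s}\oint\!\cdots\!\oint\prod_a\frac{t_a}{1-t_a}\prod_e\frac{x_e^{k_e}\Gamma(x_e)\,dx_e}{2\pi i},
\qquad t_a=\frac{b\,\zeta(y)^{\iota_a}}{\prod_{e\text{ covers }a}b\,\zeta(x_e)}.
$$

Suppose that all $|x_e|\ge R':=R(1+1/K)$. There are two cases.

* If $a$ is covered at least twice, then (9) gives $|t_a|\le2Rb/(bR)^2\le\beta$.
* If $a$ is covered only by $e$, then $t_a/(1-t_a)=\zeta(y')/\{\zeta(x_e)-\zeta(y')\}$ with $y'\in\{y,1\}$. By (9), its modulus is at most $2R/(R'-R)=2K$.

The integrand therefore has no poles in this region, and we may shrink every circle to radius $R'$. Since $(R')^{|u|}\le eR^{|u|}$, we obtain $|\mathbb E\zeta(y)^{\sigma_u}|\lesssim\beta^{-|u|}$. The claim follows from $\sum_u|\theta_u|\beta^{-|u|}\le\sqrt D$.

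**Step 2: comparison of the tree with $G$.**

Let $\sigma_G(i,S)$ be the smallest number of edges in a subtree of $G$ containing $S\cup\{i\}$. Start the branching walk on $G$ at a uniform vertex $i$. We claim that, with probability tending to one over $G$,

$$
\big|\mathbb P\{\sigma_G(i,S_u)=\ell\}-\mathbb P\{\sigma_u=\ell\}\big|\lesssim b^\ell/n
$$

for all $|u|\le K$ and all $\ell\le\log_bn$.

Couple the two walks through the covering map from the tree onto $G$. Let $H$ be the subgraph of $G$ traversed by the walk. It has at most $K$ edges.

Suppose $H$ is a tree. Then the covering map is injective on the traversed subtree, so $\sigma_G(i,S_u)\le\sigma_u$. If the inequality is strict, a minimal tree in $G$ uses an edge outside $H$. All leaves of that minimal tree lie in $H$. It therefore contains a *shortcut*: a path with both endpoints in $H$ and with all edges and interior vertices outside $H$. Thus the two events in the claim can differ only if $H$ has a cycle or has a shortcut of length at most $\ell$.

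Generate $G$ by pairing half-edges uniformly, and reveal pairs as the walk uses them. The probability that $H$ has a cycle is at most $CK^2/n$. Given the revealed pairs, the expected number of shortcuts of length $j\le\log_bn$ is at most

$$
\{d(K+1)\}^2(ndb)^{j-1}(nd-2K-2j)^{-j}\le CK^2b^j/n.
$$

So the exceptional event has probability at most $CK^2b^\ell/n$, on average over the graph. For fixed $d$, the pairing is simple with probability bounded away from zero, and it is then a uniform regular graph (Wormald, 1999). Markov's inequality and a union bound over $(u,\ell)$ prove the claim. Fix a graph for which it holds.

**Step 3: the inner circle.**

Write $f=f_\theta$ and $Q=\mathbb E\|\Pi f(s)\|_2^2$ for uniform $s$. By (5), the Fourier coefficient of $f_i$ at a set $S$ is $\hat f_i(S)=\sum_u\theta_u\mathbb P_i(S_u=S)$.

Let $\mathcal P_\ell$ be the set of pairs $(i,S)$ such that $|S|\le q$ is odd and $\sigma_G(i,S)=\ell$. For $\ell\le\log_bn$, Step 2 and (6) give

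$$
\Big|g_\ell-\frac1n\sum_{(i,S)\in\mathcal P_\ell}\hat f_i(S)\Big|\lesssim b^\ell/n.
$$

Decompose $f=\Pi f+\bar f\mathbf 1$. The Fourier coefficients of $\bar f$ have absolute sum at most $\sum_u|\theta_u|$. A given $S$ occurs in at most $3b^\ell$ pairs, because $i$ must lie within distance $\ell$ of a fixed element of $S$. So $\bar f$ contributes $\lesssim b^\ell/n$ to the average.

A minimal tree for $(i,S)$ can be grown from $i$ by attaching one path, possibly empty, for each element of $S$. Choosing the starting points, lengths and steps of these paths gives

$$
|\mathcal P_\ell|\le nq\{2(\ell+1)^2\}^qb^\ell\lesssim nb^\ell.
$$

By Cauchy–Schwarz and Parseval, $\Pi f$ contributes $\lesssim b^{\ell/2}\sqrt{Q/n}$.

Hence $|g_\ell|b^{-\ell/2}\lesssim\sqrt{(Q+1)/n}$ for $\ell\le\log_bn$. For larger $\ell$ we have $b^{-\ell/2}\le n^{-1/2}$, and $\sum_\ell|g_\ell|\le\sum_u|\theta_u|$. Summing over $\ell$,

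$$
\max_{|\zeta|=b^{-1/2}}|g(\zeta)|\lesssim\sqrt{(Q+1)/n}.
$$

Apply Lemma A.1(a) to $g\circ\zeta$, using Step 1 on the outer boundary. This yields

$$
\tau(\theta)^2\lesssim\{(Q+1)/n\}^\omega.
$$

**Step 4: from the expected fit to the observed fit.**

Choose an orthonormal basis $\theta^1,\dots,\theta^D$ of the coefficient space that diagonalizes the quadratic form $Q$, with eigenvalues $Q_1,\dots,Q_D$. Let $f^k=f_{\theta^k}$ and $F_{kl}=\langle\Pi f^k,\Pi f^l\rangle$. By Efron–Stein, (4) and (7),

$$
\mathrm{Var}F_{kl}\le C^q\Big(Q_k+Q_l+\sum_j\mathbb E\|\Pi\partial_jf^k\|_2^2\Big)\le C^q(Q_k+Q_l).
$$

The last step uses $\sum_j\mathbb E\|\Pi\partial_jf^k\|_2^2\le qQ_k$, which holds because $f^k$ has degree at most $q$.

Each $F_{kl}$ has degree at most $2q$. By hypercontractivity and a union bound, with probability at least $1-1/n$,

$$
|F_{kl}-\mathbb EF_{kl}|\le t(\sqrt{Q_k}+\sqrt{Q_l})\quad\text{for all }k,l,
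$$

where $t=(C\log n)^q$. On this event, expand any $\theta$ with $\|\theta\|\le1$ in the basis and use Cauchy–Schwarz:

$$
\big|\|\Pi f_\theta(s)\|_2^2-Q\big|\le2tD\sqrt Q\le Q/2+2t^2D^2.
$$

Thus $Q\lesssim\|\Pi f_\theta(s)\|_2^2+1$, and Step 3 proves (3).

Applying (3) with $\|\theta\|=1$ gives $\Lambda(s)\lesssim n^{-\omega}$. On the exceptional event, $\Lambda(s)\le C^q$. Lemma 4.1 completes the proof of part (b). ∎

### A.5 Upper bounds in Theorem 4.5

Let $\Pi_J$ be the spectral projection of $P$ onto a set $J\subset I$. Under Algorithm 2, the signs $s_i$ are independent given $Z$. Their conditional means form the vector $m=\psi(\sqrt d\,PZ)$, where $\psi(z)=\mathbb E\,\mathrm{sign}(z+Z_1')$ acts entrywise and $|\psi'|\le1$.

**Weakly dependent errors, Bernoulli design.** Define a measure on $I$ by $\mu_s(J)=(d/n)s^TP^2\Pi_Js$. This quantity has mean $\mu_G(J)$ and variance at most $2(d/n)^2\operatorname{tr}P^4\le2d/n$. By Chebyshev's inequality, $\mu_s$ satisfies the hypothesis of Lemma A.2 and has mass at most 2, except with probability $(\log n)^Cd/n$. This probability is $o((d/n)^\omega)$.

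Take $\eta^2=d/n$. Cauchy–Schwarz gives $\int|\theta|\,d\mu_s\le\sqrt2\,\eta\|\Pi\theta(P)s\|_2$. Then (8) gives $\Lambda(s)\le C(d/n)^\omega$. Since $\Lambda\le C$ always, Lemma 4.1 gives the stated risk.

**Weakly dependent errors, Algorithm 2.** Now put $\mu_s(J)=s^T\Pi_Js/n$, a measure of mass at most 1. The formula for Gaussian signs gives

$$
\mathbb Ess^T=\frac2\pi\arcsin\frac{dP^2+\mathrm{Id}}2\succeq\frac{dP^2}\pi.
$$

Here the arcsine acts entrywise, and the inequality follows from its power series and the Schur product theorem. Hence $\mathbb E\mu_s(J)\ge\mu_G(J)/\pi$.

Let $N$ be $\Pi_J$ with its diagonal removed, so that $\|N\|_{\rm op}\le1$. Efron–Stein gives $\mathrm{Var}(s^TNs\mid Z)\le4n$. Gaussian Poincaré gives $\mathrm{Var}(m^TNm)\le4dn$. So $\mathrm{Var}\,\mu_s(J)\le8d/n$, and Lemma A.2 applies with probability tending to one. With $\eta^2=1/n$ it gives $\Lambda(s)\le Cn^{-\omega}$. The best of $\lceil\log n\rceil$ draws violates this bound with probability at most $1/n$.

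**Arbitrary errors.** For $q\le2$, write $f(s)=\theta(P)s+f_{\rm even}(s)$, so that $\tau=2\theta(1)$. Take $\varphi$ from Lemma A.2 with $\mu=\mu_G$, and let $B=C\eta^{\omega-1}$ bound $|\varphi|$. For the Bernoulli design and for Algorithm 2, respectively, use

$$
\hat\tau_{\rm B}=\frac{2d}n\,s^TP^2\varphi(P)Y,\qquad\hat\tau_*=\frac{2\sqrt{\pi d}}n\,Z^TP\varphi(P)Y.\tag{10}
$$

The intercept drops out because $\varphi(1)=0$. The errors and $f_{\rm even}$ contribute zero mean, by symmetry under a global change of sign. Under Algorithm 2, Gaussian integration by parts gives $\mathbb EsZ^T=\sqrt{d/\pi}\,P$. So both estimators have mean $2\int\varphi\theta\,d\mu_G$, and their bias is at most $C\eta^\omega$.

For $\hat\tau_{\rm B}$, put $H=P^2\varphi(P)$. Then $\mathbb E(s^TH\epsilon)^2=\mathbb E\|H\epsilon\|_2^2\le B^2n$. By (4),

$$
\partial_j(s^THf)=(Hf)_j+s^TH\partial_jf-2s_j(H\partial_jf)_j.
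$$

By (7), the sum of the squares of these terms over $j$ is at most $CB^2n$. Hence $\mathrm{Var}\,\hat\tau_{\rm B}\le CB^2d^2/n$. Take $\eta^2=d^2/n$ if $d^2\le n$. Otherwise use the estimator 0.

For $\hat\tau_*$, put $H=P\varphi(P)$. Then $\mathbb E(Z^TH\epsilon)^2\le B^2n$ and $\mathbb E\|HZ\|_2^2\le B^2n/d$. Efron–Stein and (7) give $\mathrm{Var}(Z^THf\mid Z)\le C\|HZ\|_2^2$.

The conditional mean is $Z^TH\tilde f(m)$, where $\tilde f$ is the multilinear extension of $f$. Its values and its Jacobian are averages of those of $f$, so (7) applies to $\tilde f$ as well. The gradient of the conditional mean in $Z$ thus has norm at most $CB\sqrt n+C\sqrt d\,\|HZ\|_2$. By Gaussian Poincaré, its variance is at most $CB^2n$.

Therefore $\mathrm{Var}\,\hat\tau_*\le CB^2d/n$. Take $\eta^2=d/n$. In both cases the risk is at most $C\eta^{2\omega}$. ∎

### A.6 The examples

*Proof of Proposition 5.1.* Huang and Yau (2024) prove the following for fixed $d\ge3$. There is $c>0$ such that, with probability tending to one, each $\lambda_j$ with $j\ge2$ lies within $n^{-c}$ of the upper $j/n$-quantile of the Kesten–McKay density

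$$
p(x)=\frac{d\sqrt{\rho^2-x^2}}{2\pi(1-x^2)},\qquad|x|\le\rho.
$$

This gives (i). It also gives $\mu_G(J)=d\int_Jx^2p(x)\,dx+O(n^{-c})$ uniformly over intervals $J\subset I$. So (ii) holds with $v(x)=c'x^2(\rho^2-x^2)$ for a small constant $c'$. ∎

*Proof of Proposition 5.2.* Put $\phi_j=2\pi j/n$. The normalized ring lattice has the nontrivial eigenvalues

$$
\frac1k\sum_{t=1}^k\cos(t\phi_j)=\frac{\sin(k\phi_j)\cot(\phi_j/2)+\cos(k\phi_j)-1}{2k}=\frac{\sin(k\phi_j)}{k\phi_j}+O(1/k),
$$

for $1\le j\le n/2$, each with multiplicity one or two. Apply Weyl's inequality on $\mathbf 1^\perp$. The nontrivial eigenvalues of $P$ can then be matched to the numbers $a\sin(k\phi_j)/(k\phi_j)$, with error $O(1/k+n^{-c_0})$. This proves (i).

The function $a(\sin t)/t$ is 1-Lipschitz and maps $[0,2\pi]$ onto $I$. The points $k\phi_j$ have spacing $2\pi k/n$. Take $J$ as in (ii), and let $J'$ be its quarter farthest from 0. Then $J'$ contains at least $c|J|n/d$ eigenvalues. Each has modulus at least $\frac12\sup_J|x|$. So (ii) holds with $v(x)=cx^2$.

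Suitable long ties exist. For even $d$, sample $(d-2k)/2$ distinct offsets uniformly from $\{k+1,\dots,\lfloor(n-1)/2\rfloor\}$, and join all pairs of units at those ring distances. Each nontrivial eigenvalue is an average of sampled cosines with mean $O(k/n)$. Hoeffding's inequality and a union bound show that all of them are $O(k/n+\sqrt{\log n/d})$ with high probability.

Finally, consider the graph of long ties alone. Repeat Appendix A.3 with $\theta^*(x)=c_1(\beta x)^r$, where $r=\lceil1/(2c_0)\rceil$, and with $m(s)=\Pi\theta^*(P)s$. Then $\|m(s)\|_2\le c_1$ for every $s$, while $\tau(\theta^*)=2c_1\beta^r$ is a positive constant. Hence $\mathcal R_*\ge c$. ∎
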